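# Zonal voltage tracking by battery energy storage systems at several interconnection points: an exact topological stability condition for linearised radial networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when voltage setpoints at several interconnection points of a distribution network can be tracked by independently tuned loops, with each battery responding to the error at one, possibly remote, point. The network is radial and linearised, and the batteries share a common ratio of active to reactive response. A necessary and sufficient condition is proved for small-signal stability under all line impedances, all non-negative gains and all battery outages. The condition involves only the topology and holds for any number of points. For up to three points it reduces to the requirement that the control zones be disjoint. In that case the loop with saturation and anti-windup is also globally exponentially stable, for constant setpoints and arbitrary bounded, monotone, Lipschitz battery responses. Three is sharp: in a four-point example with disjoint zones, adding a battery at an interconnection point makes the loop unstable.

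*Keywords:* Energy storage systems, voltage control, distribution networks, decentralised integral control, D-stability

## 1. Introduction

Zhao, Parisio and Milanović [1] coordinate battery energy storage systems (BESS) in a distribution network (DN) so as to track voltage setpoints at its interconnection points with the transmission network (TN). Their main case study has three such points and one hundred batteries, so almost every battery is remote from the voltages to be tracked.

The simplest way to recruit a remote battery is to send it the signal of a single point, as in pilot-bus secondary voltage control [2]. Each point then has its own zone of batteries and its own integrator. The effective gains of these loops change whenever a battery saturates, empties or disconnects. This raises a question: *for which assignments of batteries to points is the loop stable whatever the gains are?*

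The related work falls into three groups.

- *Collocated control.* Each inverter regulates its own bus, and convergence follows from the positive definiteness of the sensitivity matrix [3, 4]. Remote actuation destroys this symmetry.
- *Non-collocated control.* The closest work is that of Swartz et al., in a more general model that includes phase angles. They assess placements on a given feeder by sampling gains [5] and derive sufficient stability regions from Gershgorin discs [6]. They observe that placement matters, but do not characterise the placements that are stable for all gains.
- *General linear plants.* Stability for all gains and outages is known as decentralised unconditional stability [7]. It is tied to matrix D-stability, for which no simple test is known in general dimension [8]. Recent results treat robust D-stability [9] and non-square plants [10], through conditions on the numerical gain matrix.

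*Main contribution*

For the linearised radial model with a common direction of power response, Theorem 3.1 characterises, by the topology alone, the assignments that are small-signal stable for all impedances and gains. To the best of my knowledge, no such characterisation was previously available. Theorem 3.2 proves global exponential convergence under saturation for up to three points with disjoint zones, and shows that neither restriction can be dropped. The results concern the zonal controller defined below, not the algorithm of [1].

## 2. TN-DN voltage tracking problem

Table 1 lists the main notation.

**Table 1: Variables and parameters**

| Symbol | Meaning |
|---|---|
| $c_1,\dots,c_k$ | distinct interconnection points, $k\ge2$ |
| $\mathcal B_l$ | non-empty set of batteries assigned to $c_l$ |
| $s_j$, $b_j$ | bus and small-signal gain of battery $j$ |
| $z_e$ | effective impedance of line $e$ |
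| $[x,y]$ | path between buses $x$ and $y$ |
| $T_l$, $a_l$ | zone and anchor of $c_l$ |
| $\mathbf e_x$ | unit vector of bus $x$ |

### 2.1. Distribution network modelling

The DN is a tree on the buses $1,\dots,N$. A supply line joins bus 1 to a reference bus of fixed voltage, which is not counted as part of the tree. The linearised DistFlow model [11] gives $\mathbf v=\bar{\mathbf v}+R\mathbf p+X\mathbf q$.

The batteries respond along a common direction, $(p_j,q_j)=u_j(\cos\theta,\sin\theta)$ with $\theta\in[0,\pi/2]$. This includes purely active and purely reactive control. Then

$$\mathbf v=\bar{\mathbf v}+\sum_j Z\mathbf e_{s_j}u_j,\qquad Z=R\cos\theta+X\sin\theta. \tag{1}$$

The entry $Z_{xy}$ is the sum of $z_e=r_e\cos\theta+x_e\sin\theta>0$ over the lines shared by the paths from the reference bus to $x$ and to $y$. The inverse $L=Z^{-1}$ is the Laplacian of the tree with weights $1/z_e$, plus a shunt at bus 1 representing the supply line.

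If the ratio $x_e/r_e$ is uniform, no common direction is needed. One takes $Z=R$ and $u_j=p_j+(x_e/r_e)q_j$.

### 2.2. Problem formulation

Each battery is assigned to one point. Point $c_l$ integrates its error and broadcasts the result:

$$\dot\lambda_l=v_l^{\rm set}-v_{c_l}-\psi_l(\lambda_l),\qquad u_j=\phi_j(\lambda_l)\quad (j\in\mathcal B_l). \tag{2}$$

Here $\phi_j$ is the response curve of battery $j$, and $\psi_l$ is an anti-windup term. The setpoints, the vector $\bar{\mathbf v}$ and the limits imposed by the state of charge are constant on the time scale considered.

Where anti-windup is inactive, the linearisation of (2) is $\dot{\tilde\lambda}=-G\tilde\lambda$, with

$$G_{ml}=\sum_{j\in\mathcal B_l}Z_{c_ms_j}b_j,\qquad b_j=\phi_j'\ge0. \tag{3}$$

The same matrix governs the errors if every battery runs its own integrator with gain $b_j$. A saturated or disconnected battery has $b_j=0$. A point is *active* if one of its batteries has positive gain.

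**Definition 2.1.** An assignment is *unconditionally stable* if, for all $z_e>0$ and all $b_j\ge0$, every eigenvalue of the principal submatrix of $G$ on the active points has positive real part.

## 3. Zonal TN-DN voltage control

### 3.1. Zones, anchors and orders

The *route* of a battery $j\in\mathcal B_l$ is $[c_l,s_j]$. The *zone* $T_l$ is the union of these routes. The *projection* of a bus on a subtree is the nearest bus of that subtree.

Let $c_l^*$ be the projection of $c_l$ on the smallest subtree containing the other points. A battery of $c_l$ is *local* if its route avoids $c_l^*$. The *anchor* is

$$a_l=\begin{cases}c_l&\text{if }c_l\text{ has a local battery},\\ c_l^*&\text{otherwise.}\end{cases}$$

It lies on every route of $c_l$.

The *contacts* of $j\in\mathcal B_l$ are the distinct projections of $c_1,\dots,c_k$ on $[a_l,s_j]$. Their number is the *order* of $j$. Informally, the order counts the places at which other feedback paths load the path of this battery. A point and its zone are *critical* if the point has a battery of order three.

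### 3.2. Stability for all gains

**Lemma 3.1.** *Choose one battery for each point in a set $I$, and write $s(l)$ for the bus of the battery chosen for $c_l$.*

*(i) If the chosen routes have no bus in common pairwise, then $\det[Z_{c_ms(l)}]_{m,l\in I}>0$. If $|I|=2$ and the routes meet, this determinant is at most zero.*

*(ii) If the zones are pairwise disjoint, there are $w_1,\dots,w_k>0$ such that*

$$Z_{c_ms}/w_m<Z_{c_ls}/w_l\qquad\text{for all }s\in T_l\text{ and }m\ne l. \tag{4}$$

Part (i) is an instance of the all-minors matrix-tree theorem [12]. Appendix A proves both parts.

**Theorem 3.1.** *In the model (1)–(3), an assignment is unconditionally stable if and only if the following conditions hold.*

*(C1) No two zones share a bus.*

*(C2) Every battery has order at most three.*

*(C3) For every ordered pair of distinct critical points $c_l,c_m$, the path $[a_l,a_m]$ contains no line of a third zone. If its first line belongs to $T_l$, that line is also the first line of $[a_l,s_j]$ for every battery $j\in\mathcal B_l$ of order three.*

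The proof is in Appendix B. At a given frequency the loops act as circuit elements, and each contact can contribute almost a quarter turn of phase. The conditions identify when these phases can accumulate into an oscillation.

Call a bus a *fork* if it has degree at least three in the smallest subtree containing all the points.

**Corollary 3.1.** *Condition (C1) is equivalent to unconditional stability in each of the following cases:*

*(a) $k\le3$;*

*(b) no zone contains a fork other than its own point, as happens when all the points lie on one path.*

*Proof.* Assume (C1). For a battery of order at least three, the second contact is a fork in its zone and differs from its point. In case (b), all orders are therefore at most two. In case (a), all orders are at most three and there is at most one fork, so at most one point is critical. ∎

**Remark 3.1.** Under (C1) alone, some positive gains are stabilising, by the last step of Appendix B.2. A violation of (C2) or (C3) means that, for some impedances, the gains cannot be chosen independently. Reducing a common step size does not help. If $G$ has an eigenvalue with negative real part, then $I-\alpha G$ is unstable for every $\alpha>0$.

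### 3.3. Convergence analysis with saturation

#### 3.3.1. Assumptions

A.1 Each $\phi_j$ is bounded, Lipschitz and non-decreasing.

A.2 Each $\psi_l$ is Lipschitz and non-decreasing.

A.3 The difference quotients of each $\psi_l+\sum_{j\in\mathcal B_l}\phi_j$ are bounded below by some $\epsilon_0>0$.

These assumptions cover linear responses clipped at the inverter limits, with $\psi_l$ zero until the whole zone saturates and of constant positive slope beyond.

**Theorem 3.2.** *Consider (1)–(2) under A.1–A.3, with pairwise disjoint zones.*

*(i) For every $k$, all trajectories are bounded and there is exactly one equilibrium $\lambda^*$. If the setpoints are attained at some $\lambda$ at which every $\psi_l$ vanishes, then $\lambda^*$ has zero tracking error.*

*(ii) If $k\le3$, then $\lambda^*$ is globally exponentially stable.*

*For any assignment with overlapping zones, conclusion (ii) fails for some data satisfying A.1–A.3. It also fails for an assignment with four disjoint zones.*

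**Remark 3.2.** Part (ii) needs its own proof, because stability of every Jacobian does not imply global stability in dimension three [13]. Appendix C shows that (4) makes the flow contract areas. It then uses a quantitative form of the area argument of Muldowney and Li [14, 15], which extends to hard saturation.

## 4. Case study

The following feeder has the points $(c_1,c_2,c_3,c_4)=(1,5,6,7)$.

```
reference --- 1 --- 2 --- 3 --- 4
                    |     |     |
                    5     6     7
```

In normalised units, the horizontal lines have impedance 1 and the three spurs have impedance 0.01. Each point has a battery of gain 1 at its own bus. A further battery at bus 4, of gain 200, is assigned to $c_1$.

### 4.1. Small-signal operation

The zones $\{1,2,3,4\}$, $\{5\}$, $\{6\}$ and $\{7\}$ are disjoint. The battery at bus 1 is local, so $a_1=1$ and the battery at bus 4 has order four. Equation (3) gives

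$$G=\begin{pmatrix}201&1&1&1\\401&2.01&2&2\\601&2&3.01&3\\801&2&3&4.01\end{pmatrix},$$

$$\det(\sigma I+G)=\sigma^4+210.03\,\sigma^3+21.2103\,\sigma^2+7.271201\,\sigma+1.050801 .$$

Since $21.2103\times7.271201<210.03\times1.050801$, the Routh test gives two roots in the right half-plane. They are approximately $0.015\pm0.196\,\mathrm i$. The gain disparity needed is large: on this feeder, instability begins at a remote gain of about 120.

Table 2 shows the conclusions of Theorem 3.1 for two modifications.

**Table 2: Comparison of assignments**

| Assignment | Largest order | Outcome |
|---|---|---|
| As above | 4 | unstable for the data above |
| Battery at bus 1 removed | 3 | unconditionally stable |
| Battery at bus 4 reassigned to $c_4$ | 2 | unconditionally stable |

Thus a battery placed exactly at a regulated bus can destabilise an assignment that was stable for all gains.

### 4.2. Operation with saturation

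Take $\phi_j(\lambda)=b_j\operatorname{sat}(\lambda)$ and $\psi_l(\lambda)=\lambda-\operatorname{sat}(\lambda)$, where $\operatorname{sat}$ clips to $[-1,1]$. Set $v_l^{\rm set}=\bar v_{c_l}$. By Theorem 3.2(i), all trajectories are bounded and the origin is the only equilibrium.

The system is linear near the origin, so a convergent trajectory must eventually lie in the stable subspace of $-G$, which is a proper subspace. The flow maps are bi-Lipschitz, so the initial states of such trajectories form a null set. Almost every trajectory is therefore bounded and never settles, although the setpoints are attainable.

## 5. Conclusion

On a linearised radial network with a common direction of power response, the topology decides whether interconnection points can be regulated by independently tuned battery zones. Disjoint zones suffice for up to three points, where they also give global convergence under saturation. For more points, (C1)–(C3) give the exact small-signal condition. Whether these conditions imply global convergence for $k\ge4$ remains open, as does the case of differing response directions on feeders with non-uniform $x_e/r_e$.

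## Appendix A. Proof of Lemma 3.1

*(i)* The determinant in question, multiplied by $\det L>0$, is the coefficient of $\prod_{l\in I}t_l$ in

$$\det\Big(L+\sum_{l\in I}t_l\mathbf e_{s(l)}\mathbf e_{c_l}^T\Big).$$

A permutation contributing to this coefficient sends each $s(l)$ to $c_l$. Following it from each $c_l$ to the first bus of the form $s(m)$ gives a system of disjoint paths from the points to the battery buses.

A tree has at most one such system. Indeed, each line is used at most once, and the net number of crossings of a line is fixed by the numbers of sources and sinks on one side of it.

If the routes are disjoint, they form this system. A route with $n$ lines closes to a cycle of sign $(-1)^n$ containing $n$ negative entries of $L$, so it contributes a positive factor. The remaining buses contribute a principal minor of $L$, which is positive.

If two routes meet, either no system exists or it joins each point to the other battery. In the latter case the two paths form a single cycle, and the sign is negative.

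*(ii)* Put $h(x)=Z_{xx}$. Give the line $\{x,y\}$ the positive length $\frac12|\log(h(x)/h(y))|$, and let $d$ be the resulting distance. Then

$$Z_{xy}=\sqrt{h(x)h(y)}\,e^{-d(x,y)}.$$

Define a function $f$ on the buses by its increments. Along a line of $T_l$, directed away from $c_l$, it increases by the length of the line. Along all other lines it is constant.

For $s\in T_l$ one has $f(s)-f(c_l)=d(c_l,s)$. For $m\ne l$ one has $f(s)-f(c_m)<d(c_m,s)$, because the line by which $[c_m,s]$ enters $T_l$ belongs to no zone. Hence $w_m=\sqrt{h(c_m)}\,e^{f(c_m)}$ satisfies (4). ∎

## Appendix B. Proof of Theorem 3.1

If two zones meet, then two routes meet. Activating only these two batteries gives a $2\times2$ matrix with non-positive determinant, by Lemma 3.1(i). So (C1) is necessary, and it is assumed from now on.

### B.1. Preliminaries

Define

$$\Delta(\mu)=\det\Big(L+\mu\sum_l\sum_{j\in\mathcal B_l}b_j\mathbf e_{s_j}\mathbf e_{c_l}^T\Big)=\det L\,\det(I+\mu G). \tag{B.1}$$

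The non-zero eigenvalues of $G$ are the numbers $-1/\mu$ with $\Delta(\mu)=0$. They coincide with those of the active submatrix. A null vector of the matrix in (B.1) is a voltage vector of a resistive circuit in which battery $j\in\mathcal B_l$ draws the current $\mu b_jv_{c_l}$ at bus $s_j$.

Three facts about the tree are needed.

**(F1)** *If $c_l$ has no local battery, then for each $j\in\mathcal B_l$ some other point projects to $a_l$ on $[a_l,s_j]$.*

Here $a_l=c_l^*$ lies in $T_l$, so it is not another point. It therefore has degree at least two in the subtree spanned by the other points. The path $[a_l,s_j]$ uses at most one of these lines, and some point lies beyond another one.

**(F2)** *If $c_l$ has a local battery and $j\in\mathcal B_l$ has order at least three, then $[a_l,s_j]$ contains $c_l^*$, and no contact lies strictly between $c_l$ and $c_l^*$.*

Every path from $c_l$ to another point passes through $c_l^*$. If $[a_l,s_j]$ avoided $c_l^*$, all the other points would have the same projection on it.

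For the third fact, call the projections of the other points on $T_l$ its *gates*. Let $H_l$ be the smallest subtree containing $a_l$ and the gates. The *skeleton* $\Sigma_l$ consists of $a_l$, the gates and the buses of degree at least three in $H_l$. Joining consecutive skeleton buses makes it a tree, which is rooted at $a_l$.

**(F3)** *A skeleton bus of depth $d$ lies on $[a_l,s_j]$ for some $j\in\mathcal B_l$ of order at least $d+1$.*

The bus lies on some route. If $a_l\ne c_l$, then $H_l$ lies in the subtree spanned by the other points and meets $[c_l,a_l]$ only at $a_l$. In either case, the bus lies on some $[a_l,s_j]$.

Every skeleton bus on this path is a contact. This is clear for the anchor and the gates. At a bus of degree at least three, some line of $H_l$ leaves the path and leads to a gate, whose point projects to that bus.

### B.2. Sufficiency

Assume (C1)–(C3). The main task is to exclude non-zero imaginary eigenvalues. Since $G$ is real and the gains can be rescaled, it suffices to prove $\Delta(\mathrm i)\ne0$.

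**Step 1: choice of a root.** If at most one point is critical, let $o$ be its anchor, or any anchor if none is critical. Otherwise choose critical points $c_l,c_m$, and let $o$ be the projection of $c_m$ on $T_l$. Any third critical point $c_n$ also projects to $o$, since otherwise $[a_m,a_n]$ would contain a line of $T_l$.

Root the network at $o$, and call the bus of a zone nearest to $o$ its *port*. Each port is a gate or an anchor. By (C2), (C3) and (F3), the following statements hold.

- (R1) The path from $o$ to a critical zone contains no line of any zone.
- (R2) Skeletons have depth at most two, and depth at most one in non-critical zones.
- (R3) If the port of a zone is not its anchor, every skeleton bus of depth two descends from the child of the anchor that lies on the path to the port.

**Step 2: the inductive claim.** Let $\mathcal H$ be the closed right half-plane and $\mathcal Q$ the closed first quadrant. For $z>0$, write

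$$\langle y\rangle_z=\frac{y}{1+zy}.$$

This map preserves $\mathcal H$ and $\mathcal Q$, and $\operatorname{Re}\langle y\rangle_z>0$ for $y\in\mathcal H\setminus\{0\}$. For $y\in\mathcal Q$, division by $1+zy$ maps $\mathrm i\mathbb R_+$ into $\mathcal Q$, and $\mathcal Q$ into $\mathcal H$.

Let $x$ be a port or a bus outside all zones. Let $D(x)$ consist of $x$ and its descendants. The claim is that there is an admittance $Y_x\in\mathcal H$ with these properties:

1. Every solution of the circuit equations on $D(x)\setminus\{x\}$ draws the total current $Y_xv_x$ at $x$, and vanishes on $D(x)$ if $v_x=0$.
2. $Y_x\in\mathcal Q$ if $D(x)$ contains no critical zone, and $Y_x$ is real if it contains no zone.
3. $\operatorname{Re}Y_x>0$ if $D(x)$ contains bus 1.

The proof is by induction from the leaves. If $x$ lies outside all zones, $Y_x$ is the sum of the terms $\langle Y_{x'}\rangle_z$ over its children $x'$, plus the supply shunt if $x=1$. All the properties are inherited.

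**Step 3: reduction of a zone.** Let $x_0$ be the port of $T_l$. Replace every branch hanging below the zone by its admittance. This admittance is real unless the branch hangs at a gate. By (R1), it lies in $\mathcal Q$ unless the branch hangs at $x_0$.

Put $V=v_{a_l}$. If $c_l\ne a_l$, the part of the network on the $c_l$ side of $a_l$ contains no battery and no other point. Hence in all cases $v_{c_l}$ is a fixed positive multiple of $V$.

Now eliminate the buses of $T_l\setminus\Sigma_l$ by Kron reduction [16]. Each eliminated component is adjacent to one skeleton bus or to two consecutive ones, and its matrix is real with a non-negative inverse. The result is a circuit on the skeleton, with positive line resistances, in which bus $x$ draws the current

$$y_xv_x+\gamma_xV,\qquad \gamma_x\in\mathrm i\mathbb R_+ .$$

Here $y_x\in\mathcal Q$ for $x\ne x_0$. Also $y_{x_0}\in\mathcal H$, and $y_{x_0}\in\mathcal Q$ if $D(x_0)$ contains no critical zone. If bus 1 lies in $D(x_0)$, some $y_x$ has positive real part.

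Next remove the skeleton buses off the path $[a_l,x_0]$, starting from the leaves. Removing a leaf $x$ attached through resistance $z$ adds $\langle y_x\rangle_z$ to the $y$ of its parent, and $\gamma_x/(1+zy_x)$ to the $\gamma$ of its parent. Thus the $y$'s stay in their sets. A remaining $\gamma_x$ lies in $\mathrm i\mathbb R_+$, $\mathcal Q$ or $\mathcal H$ when the part removed below $x$ has depth zero, at most one or at most two, respectively.

Put $\eta=y_{a_l}+\gamma_{a_l}$. By (R2) there are three cases. In the last two, $\eta\in\mathcal Q$ by (R3).

*The port is the anchor.* Then $Y_{x_0}=\eta\in\mathcal H$. If the zone is not critical, $\gamma_{a_l}\in\mathcal Q$.

*The port has depth one.* If $z$ is the resistance to the anchor, then $v_{x_0}=(1+z\eta)V$ and

$$Y_{x_0}=y_{x_0}+\langle\eta\rangle_z+\frac{\gamma_{x_0}}{1+z\eta}.$$

The last term lies in $\mathcal H$ because $\gamma_{x_0}\in\mathcal Q$. If the zone is not critical, then $\gamma_{x_0}\in\mathrm i\mathbb R_+$ and the last term lies in $\mathcal Q$.

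*The port has depth two.* The zone is then critical. Let $x_1$ be the intermediate bus, with resistance $z_1$ to $a_l$ and $z_0$ to $x_0$. Here $\gamma_{x_1}\in\mathcal Q$ and $\gamma_{x_0}\in\mathrm i\mathbb R_+$. The admittance at $x_1$ is

$$y'=y_{x_1}+\langle\eta\rangle_{z_1}+\frac{\gamma_{x_1}}{1+z_1\eta}\in\mathcal H .$$

Moreover $v_{x_0}=\kappa V$, where

$$\kappa=(1+z_0y')(1+z_1\eta)=(1+z_0y_{x_1})(1+z_1\eta)+z_0(\eta+\gamma_{x_1}).$$

The first expression shows that $\kappa\ne0$, and the second that $\operatorname{Im}\kappa\ge0$. Hence $\gamma_{x_0}/\kappa\in\mathcal H$, and

$$Y_{x_0}=y_{x_0}+\langle y'\rangle_{z_0}+\gamma_{x_0}/\kappa\in\mathcal H .$$

In each case, $v_{x_0}=0$ forces $V=0$, and then all eliminated voltages vanish. A positive real part of any $y_x$ survives every sum and every map $\langle\cdot\rangle_z$ above. This proves the claim.

At the root, $Y_ov_o=0$ and $\operatorname{Re}Y_o>0$. Hence $\mathbf v=0$, and $\Delta(\mathrm i)\ne0$.

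**Step 4: location of the eigenvalues.** By Lemma 3.1(i) and multilinearity, the active submatrix has positive determinant. It therefore has no eigenvalue on the imaginary axis. The gain vectors with a given support form a connected set, so it suffices to find one stable member of each such set.

This follows by the induction of Fisher and Fuller [17]. Choose stable gains for all active points but one, and make the gains of the last point small. The old eigenvalues remain in the open right half-plane. The new eigenvalue is real, and it is positive because the determinant is positive.

### B.3. Necessity

**Reduction.** Keep a few lines of the tree, contract all the others and give the supply line zero conductance. Suppose that the resulting polynomial $\Delta$ has a root with $\operatorname{Re}\mu>0$.

This polynomial is not identically zero. By the matrix-tree theorem, $\Delta'(0)$ is a positive multiple of the total gain. The root therefore persists for a small positive supply conductance, and $G$ then has an eigenvalue with negative real part. Since $G$ is continuous in the impedances, this remains true when the contracted lines receive small positive impedances. So it suffices to find such a root.

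For a battery $j\in\mathcal B_l$ of order at least three, the kept lines will be those by which $[a_l,s_j]$ enters its contacts. At any contact $x$, another battery can then supply a shunt admittance $\mu d$ with arbitrary $d>0$:

- If another point projects to $x$, its whole zone is contracted to $x$, and any of its batteries can be used.
- Otherwise $x=a_l$, and $c_l$ has a local battery by (F1). By (F2), the route of this battery contains no kept line, so it can be used.

All batteries not mentioned below have zero gain.

**Failure of (C2).** Take a battery of order at least four. Keep the lines entering its second, third and fourth contacts, and give them unit impedance. Put a shunt $\mu$ at each of the first four contacts, and give the battery gain $K$. It senses one end of a four-bus path and acts at the other, so

$$\Delta(\mu)=\mu\,(\mu^3+6\mu^2+10\mu+4+K).$$

For $K>56$ there are roots with positive real part.

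**Failure of (C3).** In both forms of failure there are batteries $j\in\mathcal B_l$ and $j'\in\mathcal B_m$ of order three, and a line $\ell$ separating $[a_l,s_j]$ from $[a_m,s_{j'}]$. Furthermore, $\ell$ lies on the route of a battery $j''$, and this route shares no line with either path. In the first form, $j''$ belongs to the third zone. In the second, $j''\in\mathcal B_l$, and its route leaves $a_l$ through $\ell$.

Keep $\ell$ and the two lines of each path that enter contacts. Give these four lines unit impedance. The network becomes two three-bus modules joined by $\ell$. In each module, $\ell$ is attached at a contact, namely the projection of the opposite critical point.

Put shunts $\mu d$ at the other two contacts of each module. The batteries supplying them differ from $j$, $j'$ and $j''$, and from one another. Give $j$ and $j'$ the gain $K$. Solving the two interior equations shows that each module presents the admittance

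$$Y=Y^0+\frac{K\mu}{P(d\mu)},$$

where $Y^0$ does not depend on $K$. Here $P(t)=1+3t+t^2$ if $\ell$ is attached at an end of the module, and $P(t)=(1+t)^2$ if it is attached in the middle.

Fix $\mu=e^{5\pi\mathrm i/12}$. Taking first $d$ and then $K$ large brings the argument of $Y$ arbitrarily close to $-5\pi/12$. The two admittances $Y,Y'$ may thus be assumed to have arguments in $(-\pi/2,-\pi/3)$.

Battery $j''$ senses one end of $\ell$ and acts at the other. The circuit is therefore singular when

$$Y+Y'+z_\ell\,YY'+b_{j''}\,\mu=0. \tag{B.2}$$

The number $-(Y+Y')$ has argument in $(\pi/2,2\pi/3)$, and $YY'$ has argument in $(\pi,4\pi/3)$. Hence $-(Y+Y')$ lies in the interior of the cone generated by $\mu$ and $YY'$. So (B.2) has a solution with $z_\ell>0$ and $b_{j''}>0$. Since $\operatorname{Re}\mu>0$, the proof is complete. ∎

## Appendix C. Proof of Theorem 3.2

Write (1)–(2) as $\dot\lambda=-F(\lambda)$, and let $\Lambda$ be a common Lipschitz constant of the $\phi_j$ and $\psi_l$. Let $\mathcal G$ be the compact set of matrices $G(b)+\operatorname{diag}(\beta)$, with $G(b)$ given by (3), such that

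$$0\le b_j,\beta_l\le\Lambda,\qquad \beta_l+\sum_{j\in\mathcal B_l}b_j\ge\epsilon_0 .$$

**Part (i).** By Lemma 3.1(i) and multilinearity, every matrix in $\mathcal G$ has positive determinant. Taking difference quotients gives $F(x)-F(y)=A(x-y)$ for some $A\in\mathcal G$. Therefore

$$C^{-1}|x-y|\le|F(x)-F(y)|\le C|x-y|. \tag{C.1}$$

Here and below, $C$ denotes positive constants depending only on $\mathcal G$ and $w$.

By A.1 and A.3, $\psi_l(\lambda_l)\to\pm\infty$ as $\lambda_l\to\pm\infty$, while the other terms of $F_l$ are bounded. Thus $\lambda_lF_l(\lambda)>0$ whenever $|\lambda_l|$ is large. All large cubes are forward invariant, and $F$ has a zero by the Poincaré–Miranda theorem. The zero is unique by (C.1).

A vector $\lambda$ that attains the setpoints with every $\psi_l(\lambda_l)=0$ is a zero of $F$, so it equals $\lambda^*$.

**Part (ii).** Translate so that $\lambda^*=0$. By (4) and compactness, there is $\delta>0$ such that

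$$A_{ll}-A_{ml}\,w_l/w_m\ge\delta\qquad(A\in\mathcal G,\ m\ne l). \tag{C.2}$$

If $k=2$, append the equation $\dot\lambda_3=-\lambda_3$ and put $w_3=1$. This preserves (C.1) and (C.2), after reducing $\delta$ if necessary. It is thus enough to treat $k=3$.

*Contraction of areas.* Suppose first that the $\phi_j$ and $\psi_l$ are smooth, and let $\Phi_\tau$ be the flow. For two solutions $\xi,\zeta$ of the variational equation, $n=\xi\times\zeta$ satisfies

$$\dot n=\big(A^T-(\operatorname{tr}A)I\big)n,\qquad A=DF\in\mathcal G .$$

The off-diagonal entries of this matrix are non-negative. By (C.2),

$$(Aw)_m-w_m\operatorname{tr}A\le-2\delta w_m .$$

Hence $\sum_mw_m|n_m|$ decays at rate at least $2\delta$, and

$$|n(\tau)|\le Ce^{-2\delta\tau}|n(0)|. \tag{C.3}$$

*An integral bound.* Let $\Gamma$ be the closed curve formed by a trajectory on $[0,T]$ and the straight chord from $\lambda(T)$ back to $\lambda(0)$. Parametrise it by $\gamma(\vartheta)$, and put

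$$J(\tau)=\oint_{\Phi_\tau\Gamma}F\cdot dy .$$

The curve $\Gamma$ bounds a cone of finite area, and $\operatorname{curl}F$ is bounded. Stokes' theorem and (C.3) therefore give $J(\tau)\to0$ as $\tau\to\infty$.

With $y=\Phi_\tau(\gamma(\vartheta))$,

$$J'(\tau)=\oint\operatorname{curl}F(y)\cdot(\partial_\tau y\times\partial_\vartheta y)\,d\vartheta .$$

Both $\partial_\tau y$ and $\partial_\vartheta y$ solve the variational equation, with initial values $-F(\gamma)$ and $\gamma'$. These initial values are parallel on the trajectory part of $\Gamma$, so only the chord contributes. By (C.3),

$$|J'(\tau)|\le Ce^{-2\delta\tau}\int_{\rm chord}|F|\,|dy| .$$

Integrating over $\tau\ge0$ bounds $|J(0)|$ by $C\int_{\rm chord}|F|\,|dy|$. On the other hand,

$$J(0)=-\int_0^T|F(\lambda(t))|^2dt+\int_{\rm chord}F\cdot dy .$$

Together with (C.1), this yields

$$\int_0^T|\lambda(t)|^2dt\le C\big(|\lambda(0)|^2+|\lambda(T)|^2\big). \tag{C.4}$$

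*Lipschitz responses.* Mollify the $\phi_j$ and $\psi_l$, and subtract a constant so that the resulting field vanishes at the origin. Its Jacobians lie in the same set $\mathcal G$, so (C.4) holds with the same constant. The fields converge uniformly to $F$, so their trajectories converge on $[0,T]$. Hence (C.4) holds for $F$ itself.

*Exponential convergence.* Trajectories are bounded, so (C.4) gives $\int_0^\infty|\lambda|^2dt<\infty$. Letting $T\to\infty$ along a sequence on which $\lambda(T)\to0$ gives

$$W(x):=\int_0^\infty|\Phi_t(x)|^2dt\le C|x|^2 .$$

By (C.1), $|\Phi_t(x)|\ge e^{-Ct}|x|$, so $W(x)\ge|x|^2/(2C)$. Along trajectories,

$$\frac{d}{dt}W(\lambda(t))=-|\lambda(t)|^2\le-W(\lambda(t))/C .$$

This proves global exponential stability.

**Sharpness.** If two zones meet, choose two batteries whose routes meet, and set all other $\phi_j$ to zero. For these two loops take $\phi_j=\operatorname{sat}$ and $\psi_l(\lambda)=\lambda-\operatorname{sat}(\lambda)$. For the other points take $\psi_l(\lambda)=\lambda$. Set $v_l^{\rm set}=\bar v_{c_l}$.

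Near the origin the system is linear and block triangular. By Lemma 3.1(i), $DF(0)$ has a real eigenvalue that is at most zero, so the origin is not exponentially stable. Section 4 gives the counterexample with four disjoint zones. ∎
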